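# Uniform-in-bandwidth kernel estimation up to the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform-in-bandwidth law of the logarithm for the Kaplan–Meier kernel density estimator is known on intervals that stop short of the end of follow-up. We find the exact range of bandwidths for which it extends to the endpoint for all kernels of bounded variation on $[-1,1]$. We assume that the lifetime density is continuous and positive, that some lifetimes outlast the follow-up, and that the censoring tail is regularly varying with index $\beta>0$. For a power tail with $\beta\ge1$, the range is bounded above as well as below, and contains only bandwidths $n^{-1/(1+\beta)+o(1)}$.

Under uniform censoring, with a symmetric kernel and bandwidths $n^{-\alpha}$, $0<\alpha<1/2$, the limiting constant is replaced by an explicit functional of a Wiener process. The usual certainty bands then have limiting coverage less than one. No other estimator restores bands of the same order, except on a meagre set of continuous densities. Finally, we construct a censoring law, not regularly varying, for which no bandwidth works with the rectangular kernel.

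*AMS Classification:* 62G07, 62G15, 62N01, 60F17.

*Keywords and phrases:* Kaplan–Meier estimator, kernel lifetime density estimators, law of the logarithm, end of follow-up, certainty bands, weighted approximations.

## 1 Introduction and main results

### 1.1 An outline of the results

Consider iid positive lifetimes $X_1,X_2,\dots$ with continuous distribution function $F$, and an independent sequence of iid positive censoring times $C_1,C_2,\dots$ with continuous distribution function $G$. One observes $T_i=X_i\wedge C_i$ and $\delta_i=1_{\{X_i\le C_i\}}$ for $i\le n$. With $T_{i,n}$ the ordered observations and $\delta_{i,n}$ their indicators, the Kaplan–Meier estimator is
$$F_n(x):=1-\prod_{T_{i,n}\le x}\Big\{1-\frac{\delta_{i,n}}{n-i+1}\Big\}.$$
The estimator $G_n$ is defined likewise from $1-\delta_{i,n}$. The *end of follow-up* is $\Theta:=\sup\{x:G(x)<1\}$, which we take to be finite. Fix $0\le A<A'<\Theta$, and put $J:=[A,\Theta]$ and $I:=[A',\Theta]$. Our assumptions are:

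**(F)** $F(\Theta)<1$, and $F$ has a continuous positive density $f$ on $J$.

**(G)** $g(u):=1-G(\Theta-u)$ is regularly varying at $0$ with index $\beta>0$.

Uniform entry into a study with a fixed closing date gives $g(u)\sim cu$.

In §1.2 we characterize the bandwidths for which the limit law of Ouadah [13] holds on all of $I$ (Theorem 1). In §1.3 we give the law that replaces it when $g(u)\sim cu$ (Theorem 2). Both are proved in §2. In §3 we compute the coverage of certainty bands, prove a lower bound for arbitrary estimators (Theorem 3), and show that without (G) there may be no admissible bandwidth (Theorem 4).

### 1.2 The exact range of bandwidths

Let $\mathcal K_M$ be the set of right-continuous functions $K$ vanishing off $[-1,1]$, with $\int K=1$ and $\int|dK|\le M$. A *kernel* is a member of some $\mathcal K_M$. It *looks ahead* if it is not identically zero on $(-\infty,0)$. Every symmetric kernel does so. Put $L_h:=\log_+(1/h)$, where $\log_+s:=\log(s\vee e)$, and
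$$f_{n,K,h}(x):=\frac1h\int K\Big(\frac{x-t}h\Big)dF_n(t),\tag{1}$$
$$D_n(x;K,h):=\Big\{\frac{nh\,(1-G(x))}{2L_h\,f(x)}\Big\}^{1/2}\big\{f_{n,K,h}(x)-\mathbb Ef_{n,K,h}(x)\big\}.\tag{2}$$
Set $R_n^\pm(K,h):=\sup_{x\in I}\pm D_n(x;K,h)$ and $R_n:=R_n^+\vee R_n^-$.

Let $\mathcal H_n:=[a_n,b_n]$. Define $r_n$ by $nr_ng(r_n)=1$, and put
$$s_n^2(h):=\int_0^h\frac{dv}{ng(v\vee r_n)},\qquad w_n^2(h):=\frac{ng(h)}{hL_h},\qquad V_n(h):=w_n^2(h)s_n^2(h).\tag{3}$$
For $j\ge0$, *block $j$* is the set of $h\in\mathcal H_n$ with $2^j\le s_n^2(h)/r_n^2<2^{j+1}$. Let $V_{n,j}$ be the supremum of $V_n$ over it. For an empty block, both $V_{n,j}$ and $\exp(-\varepsilon/V_{n,j})$ are taken to be $0$.

**Theorem 1** *Assume (F), (G) and $0<a_n\le b_n\to0$. The following are equivalent.*

*(i) For every $M\geq 1$ and both signs,*
$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K_M}\big|R_n^\pm(K,h)-\|K\|_2\big|=o_{\mathbb P}(1).\tag{4}$$

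*(ii) For each kernel $K$, $\ \mathbb P\big(\sup_{h\in\mathcal H_n}R_n(K,h)\le2\|K\|_2\big)\to1$.*

*(iii) The following two conditions hold:*
$$\frac{a_n\log n}{r_n}\to\infty,\tag{5}$$
$$\sum_{j\ge0}\exp(-\varepsilon/V_{n,j})\to0\quad\text{for every }\varepsilon>0.\tag{6}$$

*Moreover, suppose that either (5) fails and $K$ is any kernel, or $\sup_jV_{n,j}\not\to0$ and $K$ looks ahead. Then*
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{h\in\mathcal H_n}R_n(K,h)>\Lambda\Big)>0\quad\text{for every }\Lambda<\infty.\tag{7}$$

**Corollary 1** *Assume (F), $0<a_n\le b_n\to0$, and $g(u)\sim cu^\beta$ with $c,\beta>0$. Consider the condition $a_nn^{1/(1+\beta)}\log n\to\infty$, together with the following one.*

| Index | Condition on $b_n$ |
|---|---|
| $\beta<1$ | none |
| $\beta=1$ | $\log_+(b_n\sqrt n)=o(\log n)$ |
| $\beta>1$ | $b_n=o\big(n^{-1/(1+\beta)}(\log n)^{1/(\beta-1)}\big)$ |

*If both hold, then (4) holds for every $M$. Otherwise (7) holds for every kernel that looks ahead.*

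**Remark 1** 1°) For a power tail with $\beta\ge1$, the only admissible power of $n$ is $n^{-1/(1+\beta)}$. Uniform censoring thus excludes the customary $n^{-1/5}$.

2°) The two conditions have different origins. The last jumps of $F_n$ have size of order $r_n$, and (5) makes them negligible. The error of $F_n$ accumulated over $[\Theta-h,\Theta]$ is of order $s_n(h)$ for $h\ge r_n$. The kernel carries it back to points where its weight is of order $w_n(h)$, and (6) makes it negligible there.

We now compare Theorem 1 with earlier work. On a fixed interval ending before $\Theta$, exact laws for one bandwidth sequence are due to Diehl and Stute [6] and Deheuvels and Einmahl [4]. On such an interval, Ouadah [13] proved (4) whenever $b_n\to0$ and $na_n/\log n\to\infty$. Giné and Guillou [8] obtained upper rates on random intervals growing towards $\Theta$. For $F_n$ itself on the whole line, see Gill [7] and Chen and Lo [2], where heavy censoring is shown to slow the convergence.

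The closest necessary and sufficient conditions are those of Giné, Koltchinskii and Zinn [9]. They treat uncensored data, one regularly varying bandwidth sequence and, for the classical norming, weights dominated by $f^{-b}$ with $b<1/2$. Their statistic is asymptotically the larger of the classical constant and the largest single summand. The necessity of (5) rests on their idea. The upper restriction (6) and the Wiener limit below do not arise in their setting, and to our knowledge they are new. The form of (6), and the blocking used to prove it, follow the classical Kolmogorov and Chibisov–O'Reilly tests. The method of weighted approximation comes from [3] and [11].

### 1.3 A random limit law

For a continuous path $W$ with $W(0)=0$, a kernel $K$ with left limits $K_-$, and $t\ge0$, put
$$\Psi^\pm(K,t;W):=\sup_{0\le y\le1}\ \sup_{0\le s\le t}\ \pm\sqrt y\,\big\{K_-(-y)W(s)+K(-y)(W(t)-W(s))\big\}.$$

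**Theorem 2** *Assume (F), $g(u)\sim cu$ with $c>0$, (5), and $a_n\le b_n\le n^{-\gamma}$ for some $\gamma>0$. Let $\mathcal K'\subseteq\mathcal K_M$ be relatively compact in the sup-norm. Write $\alpha=L_h/\log n$. On a suitable probability space there are Wiener processes $W_n$ such that*
$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K'}\Big|R_n^\pm(K,h)-\max\Big\{\|K\|_2,\ \frac{\Psi^\pm\big(K,(\frac12-\alpha)_+;W_n\big)}{\sqrt{2\alpha}}\Big\}\Big|=o_{\mathbb P}(1).\tag{8}$$

**Remark 2** 1°) The limit involves neither $f$ nor $c$.

2°) For continuous $K$, $\Psi^\pm(K,t;W)=\sup_y\pm\sqrt yK(-y)W(t)$. A jump of $K$ can bring in the whole path of $W$.

## 2 Proofs

### 2.1 Notation

Constants in $\lesssim$ and $\asymp$ may depend on $F$, $G$, the intervals, and $M$ or the kernel at hand. The symbol $\xi_n$ stands for random variables that are $O_{\mathbb P}(1)$ and may change from line to line. We take $n$ large and write $r=r_n$.

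Time is measured backwards from $\Theta$. Put $u_0:=\Theta-A$, $\varphi(v):=f(\Theta-v)$ and $S:=1-F(\Theta)>0$. A *death at $v$* is an observation with $\delta_i=1$ and $T_i=\Theta-v$. The number $N_n(u)$ of deaths in $[0,u]$ has mean $np(u)$, where $p(u):=\int_0^u\varphi g$. The estimator $F_n$ gives a death at $v$ the mass $1/(ng_n(v))$, where $g_n(v):=1-G_n((\Theta-v)-)$.

Potter's bounds give
$$(u/v)^{\beta/2}\lesssim g(u)/g(v)\lesssim(u/v)^{2\beta},\qquad0<v\le u\le u_0.\tag{9}$$
Hence $p(u)\asymp ug(u)$, $np(r)\asymp1$, and $\log(2+np(u))\lesssim\log(2u/r)$ for $u\ge r$. Since $r=n^{-1/(1+\beta)+o(1)}$ and $hL_h$ increases with $h$, condition (5) is equivalent to
$$\sup_{h\in\mathcal H_n}r/(hL_h)\to0.\tag{10}$$
The function $s_n^2$ is concave, so that
$$s_n(r)=r,\qquad s_n^2(\lambda h)\le\lambda s_n^2(h)\quad(\lambda\ge1),\qquad V_n(h)\le\frac{g(h)}{g(r)L_h}.\tag{11}$$

Let $Z_n(u)$ be the $(F_n-\mathbb EF_n)$-measure of $[\Theta-u,\Theta]$, with $Z_n=0$ on $(-\infty,0]$. Then
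$$D_n(\Theta-u;K,h)=\Big\{\frac{ng(u)}{2hL_h\varphi(u)}\Big\}^{1/2}\int K\Big(\frac{v-u}h\Big)dZ_n(v).\tag{12}$$
Write $\operatorname{osc}(Z;U)$ for the supremum of the absolute increments of $Z$ over subintervals of $U$. For $K\in\mathcal K_M$, integration by parts gives
$$\Big|\int K\Big(\frac{v-u}h\Big)dZ(v)\Big|\le M\operatorname{osc}(Z;[u-h,u+h]).\tag{13}$$
If $K$ looks ahead, right-continuity provides $y,\eta\in(0,1)$ and $\kappa>0$ such that
$$K\text{ has constant sign and }|K|\ge\kappa\text{ on }[-y,-y+\eta].\tag{14}$$

### 2.2 Some useful facts

**Fact 1** ([13], Theorem 1) *Assume (F), $b_n\to0$ and $na_n/\log n\to\infty$. Then (4) holds with $I$ replaced by $[A',D]$, for any fixed $D\in(A',\Theta)$.*

Let $Y_n(t):=\#\{i\le n:T_i\ge t\}$ and $T^*:=T_{n,n}$.

**Fact 2** ([7]; [14], Chapters 7 and 10) *On $[0,\Theta)$, the process $Q(t):=\{1-G_n(t\wedge T^*)\}/\{1-G(t\wedge T^*)\}$ is a nonnegative martingale with $Q(0)=1$ and*
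$$d\langle Q\rangle=Q_-^2\,\frac{1_{\{Y_n>0\}}}{Y_n}\,\frac{dG}{1-G}.$$
*The same holds with $F$ in place of $G$. Also, $\mathbb P(Y_n(t)\ge\mathbb EY_n(t)/\lambda\text{ for all }t\le T^*)\to1$ as $\lambda\to\infty$, uniformly in $n$.*

**Fact 3** (Mason and van Zwet [11]) *The uniform empirical distribution function $\mathbb U_n$ and a Wiener process $W$ can be defined together so that, for $1\le d\le n$ and $x>0$, with absolute constants $c_i>0$,*
$$\mathbb P\Big(\sup_{t\le d/n}|n\mathbb U_n(t)-nt-W(nt)+tW(n)|>c_1\log d+x\Big)\le c_2e^{-c_3x}.$$

**Fact 4** (Mueller [12]) *Let $B$ be a Wiener process, and let $\mathbb S$ be the set of absolutely continuous $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\int\dot\psi^2\le1$. Almost surely, as $\eta\to0$, the sup-norm distance from $\{B(t+\eta\,\cdot)-B(t)\}/\sqrt{2\eta L_\eta}$ to $\mathbb S$ tends to $0$, uniformly in $t\in[0,1]$.*

Set $U_i=p(v)$ if observation $i$ is a death at $v\le u_0$, and otherwise draw $U_i$ uniformly from $(p(u_0),1)$. The $U_i$ are iid uniform, and $N_n=n\mathbb U_n\circ p$. Apply Fact 3 with $d=2^k\wedge n$ and $x=(k+1)x_0$, and sum over $k\ge0$. On an enlarged probability space we obtain
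$$N_n(u)-np(u)=W(np(u))-p(u)W(n)+e_n(u),\qquad|e_n(u)|\le\xi_n\log(2+np(u)).\tag{15}$$
Put $\tau(u):=\int_0^u\varphi$. The formula $B(\tau(u)):=\int_0^u(ng)^{-1/2}dW(np)$ defines a Wiener process $B$. Let
$$\Gamma_n(u):=\int_r^{u\vee r}\frac{dW(np(v))}{ng(v)}=\int_r^{u\vee r}\frac{dB(\tau(v))}{\sqrt{ng(v)}}.\tag{16}$$
This Gaussian process has independent increments. For $u\ge r$, $\operatorname{Var}\Gamma_n(u)\asymp s_n^2(u)-r^2$, with constants depending only on $f$. We write $E_n:=Z_n-\Gamma_n$, and $D_n^\circ$ for (12) with $\Gamma_n$ in place of $Z_n$.

### 2.3 Preliminary lemmas

Put $\rho_n(v):=v^{-1/4}(ng(v))^{-1/2}$. This function decreases, and $\rho_n(r)=r^{1/4}$.

**Lemma 1** *(a) For each $\theta>0$, $\ \sup_{\theta r\le v\le u_0}|g(v)/g_n(v)-1|/\rho_n(v)=O_{\mathbb P}(1)$.*

*(b) Even without (G), $\mathbb EF_n$ has a density on $J$, equal to $\varphi(v)q_n(v)$ at $\Theta-v$, where*
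$$0\le1-q_n(v)\le S^{-1}\exp(-nSg(v)).\tag{17}$$

**Proof.** (a) Take $\lambda$ large. By Doob's inequality and Fact 2, with probability close to one, $Q(t-)\le\lambda$ and $Y_n(t)\ge\mathbb EY_n(t)/\lambda$ for all $t\le T^*$. Integrate the predictable indicator of these two inequalities against $Q$. This gives a martingale $\widetilde Q$, equal to $Q-1$ on that event, with
$$\mathbb E\widetilde Q(\Theta-v)^2\le\frac{\lambda^3}{nS}\int_0^{\Theta-v}\frac{dG}{(1-G)^2}\le\frac{\lambda^3}{nSg(v)}.$$
Doob's inequality on each range $2^{-k-1}u_0\le v\le2^{-k}u_0$, together with (9), yields
$$\mathbb E\sup_{0<v\le u_0}\widetilde Q(\Theta-v)^2/\rho_n^2(v)\lesssim\lambda^3\sum_k2^{-k/2}.$$
The same bound holds for left limits. Next, $\mathbb P(T^*<\Theta-\theta r)\le\exp(-nSg(\theta r))\to0$. This proves (a) for $g_n/g$. Since $\rho_n(\theta r)\to0$, the ratio can be inverted.

(b) Let $Q_F$ be the martingale of Fact 2 for $F$. The compensator of $dF_n(t)$ is $Q_F(t-)1_{\{T^*\ge t\}}dF(t)$. So $1-q_n(v)=\mathbb E[Q_F(t-);T^*<t]$ at $t=\Theta-v$. Finally, $Q_F\le1/S$. □

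**Lemma 2** *The following bounds hold simultaneously.*

*(a) The total variation of $Z_n$ on $[0,r]$ is at most $\xi_nr$.*

*(b) For $r\le s\le t\le\min(3s,u_0)$,*
$$|E_n(t)-E_n(s)|\le\xi_n\Big\{\frac{\log(2s/r)}{ng(s)}+(t-s)\rho_n(s)\Big\}.$$

*(c) For $r\le t\le u_0$,*
$$\sup_{[0,t]}|E_n|\le\xi_n\{r+t^{1/4}s_n(t)\},\qquad\int_0^t\Big|\frac1{g_n}-\frac1g\Big|\frac{dN_n}n\le\xi_nt^{1/4}s_n(t).$$

**Proof.** We have $dZ_n=dN_n/(ng_n)-\varphi q_n\,dv$. Also $N_n(r)=O_{\mathbb P}(1)$, and $\mathbb P(N_n(\theta r)>0)\lesssim\theta$ for $\theta\le1$. By Lemma 1(a), the deaths in $[0,r]$ therefore have total mass $O_{\mathbb P}(r)$, which proves (a). For the same reason they contribute $O_{\mathbb P}(r^{5/4})$ to the integral in (c).

On $(r,u_0]$, (15) gives
$$dE_n=\frac{de_n}{ng}+\Big\{1-q_n-\frac{W(n)}n\Big\}\varphi\,dv+\Big(\frac g{g_n}-1\Big)\frac{dN_n}{ng}.\tag{18}$$
Since $1/g$ is monotone, the first term integrates over $(s,t]$ to at most $2\sup_{[s,t]}|e_n|/(ng(s))$ in absolute value. By (17), the second has absolute density at most $\xi_n\rho_n(s)$.

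For the third term, note that $\sup_{b\ge k}\{|W(b)-W(k)|-(b-k)\}$ has an exponential tail that does not depend on the integer $k$. By the Borel–Cantelli lemma, $|W(b)-W(a)|\le b-a+\xi_n\log(2+b)$ for all $0\le a\le b$. So (15) implies
$$N_n(t)-N_n(s)\le\xi_n\{ng(s)(t-s)+\log(2s/r)\},$$
and hence
$$\int_s^t\Big|\frac g{g_n}-1\Big|\frac{dN_n}{ng}\le\xi_n\rho_n(s)\Big\{t-s+\frac{\log(2s/r)}{ng(s)}\Big\}.\tag{19}$$
As $\rho_n(s)\le r^{1/4}$, part (b) follows.

To obtain (c), sum (b) and (19) over the intervals with left endpoints $2^kr$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_k\frac{k+1}{ng(2^kr)}\lesssim r,\qquad\int_r^t\rho_n\le\sqrt2\,t^{1/4}s_n(t).$$
It remains to note that $r^{5/4}\le t^{1/4}s_n(t)$. □

**Lemma 3** *If (5) holds and $b_n\to0$, then*
$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K_M}\Big|\sup_{A'\le x\le\Theta-2h}\pm D_n(x;K,h)-\|K\|_2\Big|=o_{\mathbb P}(1).$$

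**Proof.** Condition (5) implies $na_n/\log n\to\infty$, so Fact 1 gives the lower bound.

For the upper bound, let $x=\Theta-u$ with $u\ge2h$, and put $\bar u:=u\vee r$. By Lemma 2(a),(b) and (9),
$$\operatorname{osc}(E_n;[u-h,u+h])\le\xi_n\Big\{\frac{\log(2\bar u/r)}{ng(\bar u)}+h\rho_n(\bar u)\Big\}.$$
The quantity $\log(2\bar u/r)\{g(r)/g(\bar u)\}^{1/2}$ is bounded, by (9). So (12), (13) and (10) give, uniformly,
$$|D_n-D_n^\circ|\le\xi_n\big\{(r/(hL_h))^{1/2}+h^{1/4}\big\}=o_{\mathbb P}(1).$$

By (16),
$$D_n^\circ=\frac1{\sqrt{2hL_h\varphi(u)}}\int\widetilde K\Big(\frac{v-u}h\Big)dB(\tau(v)),\tag{20}$$
where $\widetilde K(z):=K(z)\{g(u)/g(u+hz)\}^{1/2}1_{\{u+hz\ge r\}}$ has variation $\lesssim M$.

Put $\eta:=2h\varphi(u)$. Uniformly in $u$ and $z\in[0,1]$, we have $\tau(u-h+2hz)=\tau(u-h)+\eta z+o(h)$. By Fact 4 and Lévy's modulus of continuity,
$$B(\tau(u-h+2hz))-B(\tau(u-h))=\sqrt{2\eta L_h}\,\{\psi(z)+o(1)\}$$
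for some $\psi\in\mathbb S$ depending on $u$ and $h$. The law of $B$ does not depend on $n$, and $|\int_0^1\widetilde K(2z-1)d\psi(z)|\le\|\widetilde K\|_2/\sqrt2$. Therefore $|D_n^\circ|\le\|\widetilde K\|_2+o_{\mathbb P}(1)$, uniformly.

Fix $\varepsilon>0$. By regular variation and continuity of $g$, there is an $R$ such that $\|\widetilde K\|_2\le(1+\varepsilon)\|K\|_2$ whenever $u\ge Rh$. For $2h\le u\le Rh$, the law of the iterated logarithm for $B$ at $0$ bounds (20) by $\xi_n(\log L_h/L_h)^{1/2}$. Letting $\varepsilon\downarrow0$ finishes the proof. □

On the remaining range $\Theta-2h\le x\le\Theta$, Lemma 2 and (11)–(13) give
$$|D_n-D_n^\circ|\le\xi_nw_n(h)\{r+h^{1/4}s_n(h)\},\qquad|D_n^\circ|\lesssim w_n(h)\sup_{[0,3h]}|\Gamma_n|.\tag{21}$$

### 2.4 Proof of Theorem 1

The implication (i)⇒(ii) is immediate.

*Step 1: (iii) implies (i).* By Lemma 3, it suffices to show that both bounds in (21) are $o_{\mathbb P}(1)$ uniformly on $\mathcal H_n$.

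For $h<r$, we have $s_n(h)\le r$, $w_n^2(h)r^2\le r/(hL_h)$ and $\sup_{[0,3r]}|\Gamma_n|=O_{\mathbb P}(r)$. So (10) suffices.

For $h\ge r$, the first bound is at most $\xi_n\sup_jV_{n,j}^{1/2}$, which is $o_{\mathbb P}(1)$ by (6). On block $j$, we have $w_n^2(h)\le V_{n,j}/(2^jr^2)$ and $\operatorname{Var}\Gamma_n(3h)\lesssim2^jr^2$. By the reflection principle, the second bound exceeds $\varepsilon$ somewhere on this block with probability at most $2\exp(-c\varepsilon^2/V_{n,j})$, for a constant $c>0$. Now sum over $j$ and use (6).

*Step 2: failure of (5) implies (7).* Along a subsequence, $h:=a_n$ satisfies $hL_h\le\omega r$ for some constant $\omega$. In particular $h/r\to0$.

Fix $\theta\in(0,1/3)$. Consider the event that $[0,r]$ contains exactly one death, and that its position $v$ lies in $[\theta r,2\theta r]$. Its probability is $n\{p(2\theta r)-p(\theta r)\}(1-p(r))^{n-1}$, which stays away from $0$. By Lemma 1 we may also require $g_n(v)\le2g(v)$.

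Choose $z\in[-1,1]$ with $K(z)\ge1/2$, and put $u:=v-zh$. The integral in (12) is then at least $1/(4ng(v))-O(h)$, and $1/(ng(v))\ge r$. Hence, for large $n$,
$$D_n(\Theta-u;K,h)\gtrsim\{ng(v)hL_h\}^{-1/2}\ge\Big\{\frac{g(r)}{\omega g(2\theta r)}\Big\}^{1/2}\gtrsim\omega^{-1/2}\theta^{-\beta/4}.$$
The constants do not depend on $\theta$, so (7) follows.

*Step 3: if $\sup_jV_{n,j}\not\to0$ and $K$ looks ahead, then (7) holds.* Along a subsequence, choose $h=h_n\in\mathcal H_n$ with $V_n(h)$ bounded away from $0$. By (11), $h/r\to\infty$. With $y,\eta,\kappa$ as in (14), put
$$\Sigma_n:=\frac1{s_n(h)}\int K(v/h-y)\,dZ_n(v).$$
Taking $u=yh$ in (12) gives $R_n(K,h)\gtrsim V_n(h)^{1/2}|\Sigma_n|$.

By Lemma 2(c), $\Sigma_n$ is a centred Gaussian variable of bounded variance plus $O_{\mathbb P}(r/s_n(h)+h^{1/4})$. Passing to a further subsequence, we may assume that $\Sigma_n$ converges in law and that $s_n(h)/r$ converges in $[1,\infty]$. It is enough to show that the limit law has unbounded support.

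If $s_n(h)/r\to\infty$, the remainder vanishes. By (11), the Gaussian variance is
$$\gtrsim\kappa^2\,\frac{s_n^2(\eta h)-r^2}{s_n^2(h)}\ge\kappa^2\eta-o(1).$$
The limit is then a nondegenerate normal law.

If $s_n(h)\asymp r$, the second bound in Lemma 2(c) shows that $\Sigma_n$ differs by a nonrandom term and $o_{\mathbb P}(1)$ from $\sum_{i\le n}\zeta_{n,i}$, where
$$\zeta_{n,i}:=\frac{\delta_iK(v_i/h-y)}{ng(v_i)s_n(h)},\qquad v_i:=\Theta-T_i.$$
These variables are iid, and each vanishes with probability tending to $1$. A death in $[0,r]$ gives $|\zeta_{n,i}|\ge\kappa r/s_n(h)$, and $np(r)\asymp1$. By the convergence theorem for infinitesimal arrays ([10], §25), the limit is infinitely divisible with nonzero Lévy measure. Its support is therefore unbounded.

*Step 4: (ii) implies (iii).* Steps 2 and 3 give (5) and $\sup_jV_{n,j}\to0$.

Fix $\eta\in(0,1)$. Apply (ii) at $x=\Theta-h$ to $K=\eta^{-1}1_{[-1,-1+\eta)}$, for which $\|K\|_2=\eta^{-1/2}$. By (21), with $c_1:=3(2\max\varphi)^{1/2}$,
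$$\mathbb P\big(w_n(h)|\Gamma_n(\eta h)|\le c_1\sqrt\eta\ \text{ for all }h\in\mathcal H_n,\ h\ge r\big)\to1.\tag{22}$$

In each nonempty block choose $h_j$ with $V_n(h_j)\ge V_{n,j}/2$. Call $j$ *small* if $V_n(h_j)<L_{h_j}^{-1/2}$. By (11), each range $k\le L_h<k+1$ meets at most three blocks. So the contribution of the small indices to (6) is at most
$$3\sum_{k\ge L_{b_n}-1}\exp(-\varepsilon\sqrt k/2)\to0.\tag{23}$$
The contribution of $j=0,1$ also tends to $0$.

For every other $j$, with $h=h_j$,
$$s_n^2(h)-s_n^2(\eta h)\le\frac h{ng(\eta h)}=\frac{g(h)}{g(\eta h)}\,\frac{s_n^2(h)}{L_hV_n(h)}=o(s_n^2(h)),$$
uniformly in $j$. Thus, for large $n$, $\operatorname{Var}\Gamma_n(\eta h_j)\asymp2^jr^2$, with constants depending only on $f$.

Split these indices into residue classes modulo a fixed integer, chosen so that the variance at least doubles from one index to the next within a class. Given its predecessors in the class, $\Gamma_n(\eta h_j)$ is Gaussian with at least half of its unconditional variance. The Gaussian measure of an interval of given length is largest when the interval is centred. So, for each class, the probability in (22) is at most
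$$\prod_j\Big\{1-\mathbb P\Big(|N|>c_2\sqrt{\eta/V_{n,j}}\Big)\Big\},$$
where $N$ is standard normal and $c_2$ depends only on $f$.

Since $\mathbb P(|N|>t)\gtrsim e^{-t^2}$, the sum of $\exp(-c_2^2\eta/V_{n,j})$ over each class tends to $0$. As $\eta$ is arbitrary, (6) follows. □

### 2.5 Proof of Corollary 1

Here $r\asymp n^{-1/(1+\beta)}$, so the condition on $a_n$ is (5). For $r\le h\le b_n$, direct integration gives
$$V_n(h)\asymp\frac1{L_h}\times\begin{cases}1,&\beta<1,\\ 1+\log(h/r),&\beta=1,\\ (h/r)^{\beta-1},&\beta>1.\end{cases}$$
If $\beta<1$, all indices are eventually small, and (23) gives (6).

Let $\beta\ge1$. If the condition on $b_n$ fails, then along a subsequence $b_n\ge r$ and $V_n(b_n)$ stays away from $0$. So (7) applies.

If the condition holds, then $L_h\asymp\log n$ on $[r,b_n]$, and $\sup_jV_{n,j}\to0$. For $\beta>1$ the number of nonempty blocks is bounded. For $\beta=1$ they satisfy $V_{n,j}\asymp2^j/\log n$. In both cases $\sum_jV_{n,j}\to0$, which implies (6). □

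### 2.6 Proof of Theorem 2

By Lemma 3, only $x=\Theta-yh$ with $0\le y\le2$ needs attention. Now $w_n^2(h)r^2\asymp1/L_h$, and $V_n$ is bounded on $\mathcal H_n$. So (21) allows us to replace $D_n$ by $D_n^\circ$.

Write $\Gamma_n(v)=\sigma_nW_n(t_n(v))$, where $W_n$ is a Wiener process,
$$\sigma_n^2:=\frac{\varphi(0)\log n}{cn},\qquad t_n(v):=\sigma_n^{-2}\operatorname{Var}\Gamma_n(v).$$
The function $t_n$ is continuous and nondecreasing, with $t_n(0)=0$. Put $t:=(\frac12-\alpha)_+$. Since $r\sim(cn)^{-1/2}$, for each fixed $z\in(0,3]$ we have $t_n(zh)=t+o(1)$, uniformly on $\mathcal H_n$. Formula (12) becomes
$$D_n^\circ(\Theta-yh;K,h)=\frac{1+o(1)}{\sqrt{2\alpha}}\,\sqrt y\int_0^3K(z-y)\,dW_n(t_n(zh)).$$
The law of $W_n$ is fixed and $\alpha\ge\gamma$. So it suffices to prove, for each continuous path $W$ on $[0,1]$ with $W(0)=0$, that
$$\sup_{0\le y\le2}\pm\sqrt y\int_0^3K(z-y)\,dW(t_n(zh))-\Psi^\pm(K,t;W)\to0,\tag{24}$$
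uniformly in $h\in\mathcal H_n$ and $K\in\mathcal K'$.

First let $K$ be a right-continuous step function vanishing off $[-1,1]$. Take $\eta\in(0,1)$ smaller than the gaps between its jumps. The range $z>\eta$ contributes $o(1)$, because $t_n(3h)-t_n(\eta h)\to0$.

On $(0,\eta]$, the function $K(\cdot-y)$ has at most one jump. Call its position $z_0$, with $z_0=0$ if there is none. With $y_0:=y-z_0$ and $s:=t_n(z_0h)\wedge t$, the integral in (24) equals
$$K_-(-y_0)W(s)+K(-y_0)\{W(t)-W(s)\}+o(1).\tag{25}$$
The main term vanishes if $y_0>1$, and $\sqrt y\le\sqrt\eta$ if $y_0<0$.

Conversely, for any $(y_0,s)\in[0,1]\times[0,t]$, the value (25) is attained by some $y\in[y_0,y_0+\eta]$. If $K$ jumps at $-y_0$, choose $z_0\le\eta$ with $t_n(z_0h)=s+o(1)$. If it does not, place $[-y,-y+\eta]$ within the interval of constancy that contains $-y_0$. The difference in (24) is therefore $O(\sqrt\eta)+o(1)$. Letting $\eta\downarrow0$ proves (24) for step functions.

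Given $\varepsilon>0$, every $K\in\mathcal K'$ lies within $\varepsilon$, in the sup-norm, of one of finitely many such step functions of variation at most $M$. For any smooth $W^\circ$ with $W^\circ(0)=0$, this replacement changes each term in (24) by
$$O\Big(M\|W-W^\circ\|_\infty+\varepsilon\int|dW^\circ|\Big).$$
Choosing first $W^\circ$ and then $\varepsilon$ completes the proof. □

## 3 Some applications

### 3.1 Coverage of the asymptotic certainty bands

Put $\ell_{n,h}(x):=\{2L_hf(x)/(nh(1-G(x)))\}^{1/2}$. On intervals ending before $\Theta$, the bands
$$f_{n,K,h}(x)\pm(1+\varepsilon)\|K\|_2\,\ell_{n,h}(x)\tag{26}$$
cover $\mathbb Ef_{n,K,h}$ with probability tending to one, for each $\varepsilon>0$ ([13], §3.3, following [5]). Coverage on $I$ is the event $R_n\le(1+\varepsilon)\|K\|_2$.

**Corollary 2** *Assume (F) and $g(u)\sim cu$ with $c>0$. Let $\hat h_n$ be possibly data-dependent, with $\log(1/\hat h_n)/\log n\to\alpha\in(0,\frac12)$ in probability. For each kernel $K$, with $W$ a Wiener process,*
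$$R_n(K,\hat h_n)\xrightarrow{d}\max\Big\{\|K\|_2,\ \sqrt{\frac{1-2\alpha}{4\alpha}}\,\max_\pm\Psi^\pm(K,1;W)\Big\}.$$

**Proof.** Apply Theorem 2 with $\mathcal H_n=[n^{-1/2},n^{-\alpha/2}]$. Then use the continuity of $\Psi^\pm$ in $t$ and Brownian scaling. □

If $K$ looks ahead, this limit is unbounded, so the limiting coverage of (26) is below one for every $\varepsilon$. For $\alpha=1/5$, letting $\varepsilon\downarrow0$ gives the following values.

- For the Epanechnikov kernel, $\mathbb P\big(|N|\le5^{1/4}\sqrt{20/9}\big)\approx0.974$.
- For the rectangular kernel $K_0:=\frac121_{[-1,1)}$, $\mathbb P\big(\sup_{[0,1]}|W|\le\sqrt{8/3}\big)\approx0.795$.

### 3.2 A lower bound for all estimators

Fix $G$ and the restriction of $F$ to $[0,A]$. Let $\mathcal F$ be the set of densities on $J$ for which (F) holds. It is an open subset of $C(J)$, hence a Baire space.

**Theorem 3** *Assume (G), let $K$ look ahead, and let $h_n\to0$. Suppose that $V_n(h_n)\to\infty$, or that $\beta=1$ and $\liminf V_n(h_n)>0$. There are points $x_n\in I$ with the following property. For any estimators $\hat m_n$, which may use $G$, the set of $f\in\mathcal F$ such that*
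$$\mathbb P_f\big(|\hat m_n-\mathbb E_ff_{n,K,h_n}(x_n)|\le\Lambda\,\ell_{n,h_n}(x_n)\big)\to1\quad\text{for some }\Lambda<\infty$$
*is meagre.*

**Remark 3** For $g(u)\sim cu^\beta$ with $\beta=1$, the hypothesis holds if $h_n\ge n^{-\alpha}$ for some $\alpha<1/2$. With $\beta>1$, it holds if $h_n$ is of larger order than $n^{-1/(1+\beta)}(\log n)^{1/(\beta-1)}$. These are the upper thresholds of Corollary 1.

**Proof.** We combine Le Cam's two-point method with a category argument. Write $h=h_n$ and $w=w_n(h)$. By (11), $h/r\to\infty$. Take $y,\eta,\kappa$ from (14), and put $x_n:=\Theta-yh$ and $m_n(f):=h\,\mathbb E_ff_{n,K,h}(x_n)$.

Let $\mathcal F_k:=\{f\in\mathcal F:1/k<f<k,\ S>1/k\}$. Since $h\ell_{n,h}(x_n)\asymp1/w$, it suffices to show for each integer $k$ that
$$\pi_n(f):=\mathbb P_f(|h\hat m_n-m_n(f)|>k/w)$$
tends to $0$ only on a meagre subset of $\mathcal F_k$.

By (17), $\int_0^{u_0}(1-q_n)\le\theta r+ku_0\exp(-ng(\theta r)/k)$ for every $\theta>0$. Therefore, uniformly on $\mathcal F_k$,
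$$m_n(f)=\int_0^{u_0}K(v/h-y)\varphi(v)\,dv+o(r).\tag{27}$$

*The perturbation.* Fix $R\ge1$. Let $\chi_n$ be continuous with values in $[0,1]$, equal to $1$ on $[2Rr,\eta h/2]$ and to $0$ off $[Rr,\eta h]$. Put $\varsigma_n^2:=\int\chi_n/(ng)$. By (9) and (11), for large $n$,
$$\varsigma_n^2\gtrsim\frac{Rr}{ng(Rr)},\qquad\varsigma_n^2\ge\frac\eta2s_n^2(h)-2Rr^2,$$
with an implied constant independent of $R$.

For fixed $R$, the first bound gives $r=O(\varsigma_n)$, and the second then gives $s_n(h)=O(\varsigma_n)$. If $\beta=1$, we also have $s_n(h)/r\to\infty$, because $s_n^2(\lambda r)/r^2\to1+\log\lambda$ for each $\lambda\ge1$. Under either hypothesis, then, $\liminf w\varsigma_n>c_0$ for some $c_0>0$ independent of $R$.

Set $t:=3k/(\kappa c_0)$ and $d_n:=t\chi_n/(n\varsigma_ng)$. Then
$$\|d_n\|_\infty^2\lesssim t^2/R,\qquad\int d_n=t\varsigma_n,\qquad\int d_n^2g\le t^2/n.$$
Suppose that $f$ and $f^*:=f+d_n(\Theta-\cdot)$ both lie in $\mathcal F_k$. By (14) and (27), for large $n$,
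$$|m_n(f^*)-m_n(f)|\ge(\kappa t-o(1))\varsigma_n>2k/w.$$

Separating deaths from censorings, the $\chi^2$-divergence between the two laws of one observation is at most
$$k\int d_n^2g+k\int_0^h\Big(\int_v^hd_n\Big)^2dg(v)\le\frac{kt^2}n\Big\{1+\int_0^h\!\!\int_v^h\frac{dv'}{g(v')}\,dg(v)\Big\}=\frac{kt^2(1+h)}n.$$
The Kullback divergence between the two samples is thus at most $2kt^2$. By the Bretagnolle–Huber inequality ([15], Lemma 2.6),
$$\pi_n(f)+\pi_n(f^*)\ge\tfrac12e^{-2kt^2}.\tag{28}$$

*The category argument.* The law of the sample depends continuously on $f$ in total variation, and $m_n$ is continuous. So $\pi_n$ is lower semicontinuous, and the sets
$$\mathcal C_N:=\{f\in\mathcal F_k:\pi_n(f)\le\tfrac15e^{-2kt^2}\text{ for all }n\ge N\}$$
are closed in $\mathcal F_k$.

If $\mathcal C_N$ contained a ball around $f$, a large $R$ would put $f^*$ in that ball for all large $n$. This contradicts (28). Each $\mathcal C_N$ is therefore nowhere dense, and their union contains every $f\in\mathcal F_k$ with $\pi_n(f)\to0$. □

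### 3.3 A censoring law with no admissible bandwidth

Under (G), the choice $a_n=b_n=r_n$ always satisfies (5) and (6). Without (G), even a bandwidth chosen from the data and the true laws may fail.

**Theorem 4** *There are a continuous $G$ with endpoint $\Theta$ and integers $n_k\to\infty$ such that, for every $F$ satisfying (F),*
$$\inf_{0<h\le(\Theta-A')/3}R_{n_k}(K_0,h)\xrightarrow{\mathbb P}\infty.$$

**Proof.** For large $k$, put
$$u_k:=2^{-k},\qquad\gamma_k:=2^{-3^k},\qquad n=n_k:=\frac k{u_k\gamma_k},\qquad\Delta_k:=\frac{u_k}{k^3}.$$
Let $g=\gamma_k$ on $[u_{k+1},u_k-1/(kn_k)]$, and let it rise linearly from there to $g(u_k)=\gamma_{k-1}$. Complete it to a continuous nondecreasing function with $g(0)=0$ and $g(\Theta)=1$.

The expected number of deaths is of order $k$ in $[0.6u_k,0.9u_k]$, and is $O(1/k)$ in $[u_k-\Delta_k,u_k]$. So, with probability tending to one, the first interval contains a death $v$ and the second contains none. By Doob's inequality for $Q$, we may also assume $g_n(v)\le k^{1/4}\gamma_k$.

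Let $h\le\Delta_k$, and take $u=v$ in (12). The integral is at least $u_k/(2k^{5/4})-O(\Delta_k)$. Since $hL_h\lesssim u_k/k^2$, the factor in front of it is $\gtrsim k^{3/2}/u_k$. Hence $R_n(K_0,h)\gtrsim k^{1/4}$.

Let $h>\Delta_k$, and compare the integrals in (12) at $u=u_k+h$ and $u=u_k+h-\Delta_k$. They differ by
$$\tfrac12\,dZ_n\big([u_k+2h-\Delta_k,\,u_k+2h)\big)-\tfrac12\,dZ_n\big([u_k-\Delta_k,\,u_k)\big).$$
The second interval contains no death, and $n\gamma_k\to\infty$. By (17), its contribution is $\gtrsim\Delta_k$.

For the first interval, we use the bound $\mathbb E\sup|(1-G)(F_n-F)|\lesssim n^{-1/2}$, which follows from Theorem 1 of [1]. It shows that this contribution is $O_{\mathbb P}(n^{-1/2}/\gamma_{k-1})=o_{\mathbb P}(\Delta_k)$, uniformly in $h$.

One of the two integrals is therefore $\gtrsim\Delta_k$ in absolute value. At both points $g(u)\ge\gamma_{k-1}$, and $hL_h$ is bounded. Thus $R_n(K_0,h)\gtrsim\sqrt{n\gamma_{k-1}}\,\Delta_k\to\infty$, uniformly in such $h$. □
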